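# Output Synchronization of Heterogeneous Multi-agent Systems subject to Unmeasured, Non-uniform Input Delays: A Sharp Bound on the Internal Model of Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale-free protocols of Nojavanzadeh, Liu, Saberi and Stoorvogel synchronize heterogeneous agents under unknown input delays up to $\bar\tau$, provided $\bar\tau\omega<\pi/2$ for every frequency $\omega$ of the target model. They require each agent to measure its own delayed input. This paper determines the cost of removing that measurement. We consider single-output, neutrally stable targets in continuous or discrete time. One linear time-invariant collaborative protocol, shared by all agents, must work on every directed graph with at most $N\ge3$ agents, a spanning tree, and weighted in-degrees below one. If $\bar\tau\omega\le\pi/2$ for all target frequencies, the protocol must contain at least $N\bar\tau\omega/2\pi-1$ copies of the oscillator of frequency $\omega$, and $\lfloor N\bar\tau\omega/2\pi\rfloor$ copies suffice, even for non-uniform delays. The two bounds give the same number unless $N\bar\tau\omega/2\pi$ is a positive integer.

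## 1 Introduction

Agents with different dynamics can agree on an output trajectory only if each carries a model of it [1]. For introspective, right-invertible agents, local pre-compensators can impose one target model on all of them [2]. A collaborative protocol then synchronizes the compensated agents.

Input delays complicate this second stage. Low-gain protocols for uniform and non-uniform delays are given in [3] and [4], using information on the Laplacian spectrum. The designs in [5, 6] need no knowledge of the graph or of its size. In the heterogeneous design [5], the delay $\tau_i$ precedes the pre-compensator, and the only restriction on it is $\bar\tau\omega_{\max}<\pi/2$. However, each agent feeds the delayed signal $v_i(t-\tau_i)$ into its protocol and sends it to its neighbors. The delay is unknown, but its effect is measured.

Several limits of protocols without such a measurement are known. Static high-order consensus loses stability on large graphs, including directed rings [7]. Composing first-order consensus loops repairs this for delay-free integrator chains [8]. Phase analysis [9] gives sufficient conditions for low-gain synchronization in terms of the phase of the Laplacian, and the case of zero copies below is an argument of that type. The effect of transmission delays on oscillatory agreement is studied in [10]. To my knowledge, no earlier work determines how much protocol memory a given delay and network size require.

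This paper answers that question for the architecture of [5] with the measurement removed. The setting is the one in the abstract, and $\theta=\bar\tau\omega$.

- For $\theta\le\pi$, a protocol with $m$ copies of the oscillator must satisfy $\theta\le2\pi(m+1)/N$, even if all delays are equal. So if the target oscillates, no protocol of this class is scale-free.
- The constant $2\pi$ is sharp for non-uniform delays when $\bar\tau\omega_{\max}\le\pi/2$, which includes the whole range of [5]. For uniform delays it is sharp when $\bar\tau\omega_{\max}<\pi$.
- For non-uniform delays with $\pi/2<\bar\tau\omega_{\max}<\pi$, the least number of copies still grows linearly in $N$. The constant is not determined there.

The protocol that attains the bound is a bank of consensus filters on widely separated time scales. The main difficulty is that non-uniform delays do not commute with the Laplacian. It is overcome by showing that the time scales must share the $N-1$ nonzero Laplacian modes, so that no two of them meet their worst case together.

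### Notations and definitions

We write $j=\sqrt{-1}$, $M^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm and its induced norm. Inequalities between real vectors or matrices are entrywise. A graph with weights $a_{ik}\ge0$ has Laplacian $L$, where $(Ly)_i=\sum_ka_{ik}(y_i-y_k)$. If the graph has a directed spanning tree, zero is a simple eigenvalue of $L$ and the other eigenvalues have positive real part.

The symbol $s$ denotes the time derivative in continuous time, the forward shift in discrete time, and the corresponding complex variable. We use the following notation.

| | continuous time | discrete time |
|---|---|---|
| unstable region $\mathbb U$ | $\operatorname{Re}s\ge0$ | $\lvert s\rvert\ge1$ |
| point of frequency $\omega$ | $j\omega$ | $e^{j\omega}$, $-\pi<\omega\le\pi$ |
| delay factor $\delta_\tau(s)$ | $e^{-s\tau}$ | $s^{-\tau}$, $\tau$ an integer |

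## 2 Problem Formulation

After pre-compensation as in [5], the heterogeneous agents have the form
$$
s\bar x_i=A\bar x_i+B\big(v_i(t-\tau_i)+\psi_i\big),\qquad y_i=C\bar x_i,\qquad 0\le\tau_i\le\bar\tau. \tag{1}
$$
Here $\bar\tau>0$. The signal $\psi_i$ decays exponentially, and it vanishes for suitable initial conditions.

**Assumption 1.** The target $(C,A,B)$ is minimal, has one input and one output, and has no zeros. Thus $C(sI-A)^{-1}B=1/a(s)$ with $\deg a=n$. The roots $s_l$ of $a$ in $\mathbb U$ are simple and lie on the boundary of $\mathbb U$.

Let $\omega_l$ be the signed frequency of $s_l$. Put $\theta_l=\bar\tau|\omega_l|$ and $\omega_{\max}=\max_l|\omega_l|$.

**Definition 1.** $\mathbb G_N$ is the set of directed graphs with at most $N$ nodes that contain a directed spanning tree and satisfy $\sum_ka_{ik}<1$ for all $i$.

The degree bound holds automatically for the discrete-time exchange of [5]. In continuous time it amounts to a known bound on the in-degrees. Weights may be arbitrarily small.

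Agent $i$ receives $\zeta_i=\sum_ka_{ik}(y_i-y_k)$ and $\hat\zeta_i=\sum_ka_{ik}(\eta_i-\eta_k)$. All agents run the same real protocol
$$
\begin{aligned}
sx_{c,i}&=A_cx_{c,i}+B_c\zeta_i+E_c\hat\zeta_i,\\
v_i&=C_cx_{c,i}+D_c\zeta_i+G_c\hat\zeta_i,\\
\eta_i&=H_cx_{c,i}+J_c\zeta_i .
\end{aligned}\tag{2}
$$
The dimensions of $x_{c,i}$ and $\eta_i$ are unrestricted. As in [5], local measurements are used only by the pre-compensator. Unlike in [5], the signal $v_i(t-\tau_i)$ is unavailable.

**Definition 2.** The number of *copies* of the mode $s_l$ in (2) is the algebraic multiplicity of $s_l$ as an eigenvalue of $A_c$.

**Problem 1.** Given the target, $N$ and $\bar\tau$, find a protocol (2) such that $y_i-y_k\to0$ for all $i,k$. This must hold for every graph in $\mathbb G_N$, all delays $\tau_i\in[0,\bar\tau]$, and all initial conditions. The *uniform* version requires this only for equal delays.

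**Solvability Condition 1.** *Let Assumption 1 hold, $N\ge3$ and $\bar\tau\omega_{\max}\le\pi/2$. Suppose that no $N\theta_l/2\pi$ is a positive integer. Then Problem 1 has a solution with at most $m_l$ copies of each $s_l$ if and only if*
$$
m_l\ \ge\ \Big\lfloor \frac{N\bar\tau|\omega_l|}{2\pi}\Big\rfloor\qquad\text{for every } l .
$$

This follows from Theorems 1 and 2 below.

## 3 Lower Bound on the Internal Model

**Theorem 1.** *Let Assumption 1 hold and $N\ge3$. Let $s_0$ be a boundary root of $a$ of frequency $\omega>0$, with $\bar\tau\omega\le\pi$. If a protocol (2) with $m$ copies of $s_0$ solves the uniform version of Problem 1, then*
$$
\bar\tau\omega\le\frac{2\pi(m+1)}{N}.
$$

The idea is that weak coupling leaves at most $m+1$ slow modes near $s_0$. The delay rotates their product by $\omega\tau$, while directed rings leave each mode an angular margin of only $2\pi/N$. Local expansions like the one in Step 2 also appear in the theory of stable polynomials [11].

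*Proof.* **Step 1: modal equation.** Let $S$ be the $N\times N$ cyclic shift. For $0<t<1$ and $0\le\alpha\le1$, the Laplacian $t(I-\alpha S-(1-\alpha)S^{\mathrm T})$ belongs to a graph in $\mathbb G_N$. It has the eigenvalue
$$
t\big(1-\alpha e^{2\pi j/N}-(1-\alpha)e^{-2\pi j/N}\big).
$$
Hence every sufficiently small $\lambda\ne0$ with $|\arg\lambda|\le\beta:=\pi/2-\pi/N$ occurs as an eigenvalue. The eigenvector is not a multiple of $\mathbf 1$.

Take $\psi_i=0$ and a common delay $\tau$, and consider solutions along this eigenvector. Then $\zeta=\lambda y$ and $\hat\zeta=\lambda\eta$. The protocol maps $y$ to $v$ with transfer function $\lambda b(s,\lambda)/c(s,\lambda)$, where $b$ and $c$ are coprime polynomials and $c$ divides $\det(sI-A_c-\lambda E_cH_c)$. Put
$$
\Phi_\tau(s,\lambda)=a(s)c(s,\lambda)-\lambda b(s,\lambda)\delta_\tau(s).
$$

Coprime polynomials in two variables have finitely many common zeros. So for small $\lambda\neq0$, a zero $s_*$ of $\Phi_\tau(\cdot,\lambda)$ has $c(s_*,\lambda)\ne0$. Let $y$ be the exponential signal of exponent $s_*$ (that is, $e^{s_*t}$ or $s_*^t$), and let $v=(\lambda b/c)(s_*,\lambda)\,y$. This pair is a trajectory of a minimal realization of the protocol, hence of the protocol itself. It also satisfies the plant equation $a(s)y=v(t-\tau)$.

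Real and imaginary parts of a solution are solutions. Synchronization therefore forces $\Phi_\tau(\cdot,\lambda)$ to have no zero in $\mathbb U$, for all small $\lambda\ne0$ with $|\arg\lambda|\le\beta$.

**Step 2: the slow modes.** Use the local coordinate $z=s-s_0$ in continuous time and $z=\log(s/s_0)$ in discrete time. The function $\Phi_\tau(s,0)=a(s)c(s,0)$ does not depend on $\tau$. It vanishes at $z=0$ to some order $k$ with $1\le k\le m+1$. Also,
$$
\Phi_\tau(s_0,\lambda)=-e^{-j\omega\tau}\lambda b(s_0,\lambda), \tag{3}
$$
which is not identically zero, by Step 1.

By the Weierstrass preparation theorem and Puiseux's theorem,
$$
\Phi_\tau=U_\tau(z,\lambda)\prod_{i=1}^k(z-z_i(\lambda)),\qquad z_i(\lambda)=-\gamma_i\lambda^{p_i}(1+o(1)).
$$
Here $\gamma_i\ne0$, the $p_i$ are positive rationals, and $U_\tau(0,0)\neq0$ does not depend on $\tau$.

Step 1 gives $\operatorname{Re}z_i<0$ in the sector. Letting $\lambda\to0$ along each ray of the sector yields
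$$
|\arg\gamma_i|\le\pi/2-p_i\beta<\pi/2 .
$$
Continuing $\lambda$ once around the origin permutes the series $z_i$ and multiplies $\gamma_i$ by $e^{2\pi jp_i}$. If $p_i$ were not an integer, the leading coefficients obtained in this way would sum to zero, although all have positive real part. Hence $p_i\ge1$, and so $|\arg\gamma_i|\le\pi/N$.

**Step 3: the product.** Setting $z=0$ and comparing with (3) gives
$$
\prod_i\gamma_i=\gamma e^{-j\omega\tau},
$$
where $\gamma\ne0$ does not depend on $\tau$. So the points $e^{-j\omega\tau}$, for all admissible $\tau$, lie on one arc of length at most $2\pi k/N$. Since $\bar\tau\omega\le\pi$, the shortest arc containing them has length $\bar\tau\omega$, in either time domain. ∎

**Remark 1.** A protocol that tolerates $\bar\tau$ also tolerates smaller bounds. Hence, if $\omega_{\max}>0$, no protocol (2) works for all $N$ with any $\bar\tau>0$. The delayed-input signal in [5] cannot be replaced by additional linear time-invariant dynamics or additional messages.

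## 4 Protocol Design

### 4.1 Designing the filter bank

Let $k\ge1$ and $0<\phi<\pi/N$, with $h:=k\phi<\pi/2$. For $r>1$, define
$$
g(w)=\frac{e^{-j\phi}+w}{1+e^{-j\phi}w},\qquad G(w)=\prod_{q=1}^kg(w/r^q),\qquad \Lambda(w)=\frac{e^{jh}G(w)-1}{e^{jh}-G(w)} . \tag{4}
$$

For real $w$ we have $|G(w)|=1$, so $\Lambda$ has real coefficients. As $w$ runs from $0$ to $-\infty$, the argument of $G$ decreases strictly from $-h$ to $h-2\pi k$. Since $G$ has degree $k$, the equation $G=e^{jh}$ has exactly $k-1$ simple negative solutions and a simple solution at infinity. Moreover $\Lambda(0)=0$. Therefore
$$
\Lambda(w)=w\Big(b_0+\sum_{q=1}^{k-1}\frac{b_qw}{1+c_qw}\Big),\qquad b_q\in\mathbb R,\quad c_q>0,\quad b_0+\sum_{q\ge1}\frac{b_q}{c_q}\ne0. \tag{5}
$$

Non-uniform delays will require the additional condition
$$
(2k-1)\phi+\arcsin\frac{\sin\phi}{\sin(\pi/N)}<\pi. \tag{6}
$$

For each $s_l$ we choose integers $k_l$ and angles $\phi_l$ as follows.

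- If $\theta_l=0$, take $k_l=1$ and $\phi_l=\pi/2N$.
- If $0<\theta_l\le\pi/2$, or if the delays are uniform and $0<\theta_l<\pi$, take $k_l=\lfloor N\theta_l/2\pi\rfloor+1$ and $\phi_l=\theta_l/2k_l$.
- If $\pi/2<\theta_l<\pi$ and the delays are non-uniform, take $k_l=\lceil\theta_l/(2\sin\theta_l\sin(\pi/N))\rceil$ and $\phi_l=\theta_l/2k_l$.

In every case $\phi_l<\pi/N$ and $\theta_l/2\le k_l\phi_l<\pi/2$. Condition (6) holds when $\theta_l\le\pi/2$, because both of its terms are below $\pi/2$. It holds in the third case because the arcsine is then at most $\pi-\theta_l$.

Let $\Lambda_l$ be the function (4) for $(k_l,\phi_l)$, with $r$ supplied by Lemma 3 in the Appendix. Denote its coefficients by $b_{lq}$ and $c_{lq}$. Conjugate roots receive the same function.

### 4.2 Designing the collaborative protocol

In continuous time, put $\sigma_l=s-s_l$ and $f(s)=(s+1)^{n-1}$. In discrete time, put $\sigma_l=s/s_l-1$ and $f(s)=s^{n-1}$. The filters
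$$
F_l(s)=e^{j\omega_l\bar\tau/2}\,\frac{f(s_l)}{f(s)}\,\frac{a(s)}{\sigma_l}
$$
are proper and stable. The filter $F_l$ is nonzero at $s_l$ and vanishes at the other boundary roots.

Agent $i$ has scalar states $\chi_{i,lq}$ for $1\le q\le k_l-1$. It exchanges them, and so receives $\hat\zeta_{i,lq}=(L\chi_{lq})_i$. The protocol is
$$
\begin{aligned}
\sigma_l\chi_{i,lq}&=\zeta_i-\varepsilon c_{lq}\hat\zeta_{i,lq},\\
u_{i,l}&=\varepsilon b_{l0}\zeta_i+\varepsilon^2\sum_{q\ge1}b_{lq}\hat\zeta_{i,lq},\\
v_i&=-\sum_lF_l(s)u_{i,l}.
\end{aligned}\tag{7}
$$
Pairing conjugate variables gives a real protocol of the form (2). The filters share the denominator $f$, so together they need $n-1$ states. Thus (7) has exactly $k_l-1$ copies of $s_l$, and its order is $n-1+\sum_l(k_l-1)$.

**Theorem 2.** *Let Assumption 1 hold, $N\ge3$ and $\bar\tau\omega_{\max}<\pi$. For all sufficiently small $\varepsilon>0$, protocol (7) solves Problem 1. It uses*

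- *$\lfloor N\theta_l/2\pi\rfloor$ copies of each $s_l$ with $\theta_l\le\pi/2$;*
- *fewer than $\theta_l/(2\sin\theta_l\sin(\pi/N))$ copies of each $s_l$ with $\theta_l>\pi/2$.*

*With the choice of $k_l$ for uniform delays, it solves the uniform version with $\lfloor N\theta_l/2\pi\rfloor$ copies of every $s_l$.*

*Proof.* **Step 1: reduction.** The variables $L\bar x$ and $L\chi$, whose components lie in $\operatorname{im}L$, and the filter states satisfy an autonomous linear system of retarded type, forced by $\psi$. It suffices to show that the unforced system has no nonzero exponential solution with exponent $s\in\mathbb U$. The system is then exponentially stable, so $Ly\to0$ and the outputs synchronize.

Suppose such a solution exists. Use the same letters for its amplitudes, and put $\Delta(s)=\operatorname{diag}(\delta_{\tau_i}(s))$.

The nonzero eigenvalues of $L$ satisfy $|1-\lambda|<1$, by Gershgorin's theorem. So if $\varepsilon c_{lq}\le1$, the matrix $\sigma_lI+\varepsilon c_{lq}L$ is invertible on $\operatorname{im}L$. It is invertible on the whole space when $\sigma_l\neq0$. Hence
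$$
u_l=\varepsilon b_{l0}\zeta+\varepsilon^2\sum_{q\ge1}b_{lq}(\sigma_lI+\varepsilon c_{lq}L)^{-1}L\zeta,\qquad a(s)\zeta=L\Delta(s)v. \tag{8}
$$
If $\zeta=0$, then $L\chi$, the filter states and $v$ vanish. So does $L\bar x$, by observability. Therefore $\zeta\ne0$.

**Step 2: the case $s=s_l$.** By (5) and (8), $v$ is a nonzero multiple of $\zeta$, and $L\Delta(s_l)\zeta=0$. Thus $\zeta_i=\kappa e^{j\omega_l\tau_i}$ for some $\kappa\ne0$.

Let $w\ge0$ be a nonzero left null vector of $L$. Since $\zeta\in\operatorname{im}L$, we get $\sum_iw_ie^{j\omega_l\tau_i}=0$. This is impossible, because the phases lie in an interval of length $\theta_l<\pi$.

**Step 3: the case $a(s)\ne0$.** Put $y=\Delta(s)v/a(s)$. Then $Ly=\zeta$, so $y\neq0$, and $u_l=\sigma_l\Lambda_l(\varepsilon L/\sigma_l)y$. It follows that
$$
I+\Delta(s)\sum_le^{j\omega_l\bar\tau/2}\frac{f(s_l)}{f(s)}\Lambda_l(\varepsilon L/\sigma_l) \tag{9}
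$$
is singular.

Order the agents so that $L$ is block triangular with irreducible diagonal blocks. Then (9) is singular for one diagonal block $L_b$. We have $L_b\mathbf 1\ge0$, and the Perron–Frobenius theorem gives $w>0$ with $w^{\mathrm T}L_b\ge0$. Put
$$
M=\operatorname{diag}(w)^{1/2}L_b\operatorname{diag}(w)^{-1/2}.
$$
This matrix belongs to the class $\mathcal M_N$ of the Appendix, with vector $p=\sqrt w$. Since $I-M\ge0$, the Schur test with $p$ gives $\|I-M\|\le1$, so $\|M\|\le2$. The similarity commutes with $\Delta$. Hence (9) is singular with $M$ in place of $L$.

In what follows, constants do not depend on the graph, the delays, $s$ or $\varepsilon$. For small $\varepsilon$,
$$
\|\Lambda_l(\varepsilon M/\sigma_l)\|\le C\varepsilon/|\sigma_l|. \tag{10}
$$
In continuous time this is Lemma 3(i). In discrete time, $|1+\sigma_l|\ge1$ gives $\operatorname{Re}\sigma_l\ge-|\sigma_l|^2/2$. So Lemma 3 applies when $|\sigma_l|$ is below a fixed constant. For larger $|\sigma_l|$, (10) follows from (5) by a Neumann series.

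Both $\Delta$ and $1/f$ are bounded on $\mathbb U$. By (10), singularity of (9) forces $|\sigma_l|\le C'\varepsilon$ for some $l$. The other terms of the sum are then $O(\varepsilon)$. Moreover,
$$
\Delta(s)e^{j\omega_l\bar\tau/2}\frac{f(s_l)}{f(s)}=\Theta+O(|\sigma_l|),\qquad \Theta=\operatorname{diag}\big(e^{j\omega_l(\bar\tau/2-\tau_i)}\big).
$$
By (10) again, (9) equals $I+\Theta\Lambda_l(\varepsilon M/\sigma_l)+O(\varepsilon)$.

The phases of $\Theta$ are at most $k_l\phi_l$ in modulus. By Lemma 3(ii), $I+\Theta\Lambda_l(\varepsilon M/\sigma_l)$ has a uniformly bounded inverse. So (9) is nonsingular for small $\varepsilon$, a contradiction. ∎

**Remark 2.** Under the hypotheses of Solvability Condition 1, the least protocol order is determined to within $n-1$ states. For a continuous-time target with one positive frequency $\omega$, and for $4(m+1)\le N$, the supremum of the delay bounds tolerated with at most $m$ copies is exactly
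$$
\frac{2\pi(m+1)}{N\omega}.
$$
Whether this supremum is attained is left open. The parameter $r$ comes from a compactness argument, and no convergence rate is claimed.

## 5 Numerical Example

The example in [5] has $a(s)=s^3+s$ and delays up to $\bar\tau=0.5$. The least number of copies of the oscillator is therefore $\lfloor N/4\pi\rfloor$.

| $N$ | 12 | 13 | 100 | 1000 |
|---|---|---|---|---|
| least number of copies | 0 | 1 | 7 | 79 |
| lower bound on the order | 0 | 2 | 14 | 158 |
| order of (7) | 2 | 4 | 16 | 160 |

With the delayed input measured, the collaborative protocol of [5] has order 6 for every $N$. If $v_i(t-\tau_i)$ is replaced in that protocol by $v_i(t)$, the result has the form (2) with a Hurwitz matrix $A_c$. By Theorem 1, it fails on some weighted ring of 13 agents with a common delay of at most $0.5$, however its gains are tuned.

## 6 Appendix

Let $\mathcal M$ be the class of real square matrices $M$ with nonpositive off-diagonal entries for which some vector $p>0$ satisfies $Mp\ge0$ and $M^{\mathrm T}p\ge0$. Let $\mathcal M_N$ consist of those of size at most $N$ and rank at most $N-1$. Both classes are invariant under positive scaling.

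### 6.1 Phases of Laplacian blocks

For eigenvalues of Laplacians, the following sector bound goes back to Dmitriev and Dynkin; see [12]. Cycle decompositions are used for related bounds in [13].

**Lemma 1.** *If $M\in\mathcal M$ has rank $d\ge1$, then every nonzero value of $x^*Mx$ satisfies*
$$
|\arg x^*Mx|\le\frac\pi2-\frac{\pi}{d+1}.
$$
*Moreover, $\ker M=\ker M^{\mathrm T}$.*

*Proof.* The matrix $Q=\operatorname{diag}(p)M\operatorname{diag}(p)$ has nonnegative row and column sums. Add a node $0$. Put flow $-Q_{ik}$ on the arc $i\to k$, flow $(Q\mathbf 1)_i$ on $i\to0$, and flow $(Q^{\mathrm T}\mathbf 1)_i$ on $0\to i$. This is a circulation, so it is a positive combination of simple directed cycles.

With $u_0=0$, the form $u^*Qu$ is the same combination of the cycle forms $\sum_{i\to k}\bar u_i(u_i-u_k)$. A cycle of length $\ell$ gives the form of the normal matrix $I-S_\ell$, where $S_\ell$ is the cyclic shift. Its values lie in the sector of half-angle $\pi/2-\pi/\ell$, and its real part is $\frac12\sum_{i\to k}|u_i-u_k|^2$.

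If $Qu=0$, then $u$ is therefore constant on each cycle. This imposes $\ell-1$ independent conditions, so $\ell\le d+1$. The sector bound follows. Finally, $M+M^{\mathrm T}$ is positive semidefinite, which gives the equality of kernels. ∎

Consequently, for $M\in\mathcal M_N$, $0\le\vartheta<\pi/N$ and $|\arg\mu|\le\pi/2+\vartheta$,
$$
\|\mu(\mu I+M)^{-1}\|\le\frac1{\sin(\pi/N-\vartheta)}. \tag{11}
$$

### 6.2 Limits on a single time scale

The next lemma is a resolvent version of the time-scale aggregation of Markov chains [14].

**Lemma 2.** *Let $M_\nu\in\mathcal M_N$ have a common size. Along a subsequence, $R_\nu(\mu)=\mu(\mu I+M_\nu)^{-1}$ converges locally uniformly on $|\arg\mu|<\pi/2+\pi/N$ to*
$$
R(\mu)=U\,\mu(\mu I+\tilde M)^{-1}U^{\mathrm T}.
$$
*Here $U$ is real with orthonormal columns (possibly none), and $\tilde M\in\mathcal M$.*

*Proof.* Convergence follows from (11) and Montel's theorem. The limit $R(\mu)/\mu$ satisfies the resolvent identity, so its range $X$ and its kernel do not depend on $\mu$. Since $R(1)+R(1)^{\mathrm T}$ is positive semidefinite, the kernel is $X^\perp$. On $X$, therefore, $R(\mu)/\mu$ is the resolvent of a real operator. As $\mu\to+\infty$, $R(\mu)$ tends to the orthogonal projection $\Pi$ onto $X$.

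For $\mu>0$, the matrix $\mu I+M_\nu$ is a nonsingular M-matrix. Hence
$$
R_\nu(\mu)\ge0,\qquad R_\nu(\mu)p_\nu\le p_\nu,\qquad R_\nu(\mu)^{\mathrm T}p_\nu\le p_\nu. \tag{12}
$$
In particular $\Pi\ge0$. By the Perron–Frobenius theorem, each nonzero irreducible block of $\Pi$ has rank one. So $\Pi=UU^{\mathrm T}$, where $U\ge0$ has orthonormal columns. In this basis,
$$
U^{\mathrm T}R(\mu)U=(I+\tilde M/\mu)^{-1}=I-\tilde M/\mu+O(\mu^{-2}). \tag{13}
$$
The left side is nonnegative, so $\tilde M$ has nonpositive off-diagonal entries.

Pass to a subsequence on which all ratios $p_{\nu,i}/p_{\nu,k}$ converge in $[0,\infty]$. Group together the indices whose ratios have finite positive limits. Normalizing $p_\nu$ separately on each group gives a limit vector $p>0$.

By (12), the $(i,k)$ entry of $R_\nu(\mu)$ is at most both $p_{\nu,i}/p_{\nu,k}$ and its reciprocal. So entries between different groups vanish in the limit. Hence $R(\mu)p\le p$ and $R(\mu)^{\mathrm T}p\le p$.

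Put $\tilde p=U^{\mathrm T}p>0$. Then $U^{\mathrm T}R(\mu)U\tilde p=U^{\mathrm T}R(\mu)p\le\tilde p$, and likewise for the transpose. Now (13) gives $\tilde M\tilde p\ge0$ and $\tilde M^{\mathrm T}\tilde p\ge0$. ∎

### 6.3 Robustness of the filter bank

**Lemma 3.** *Let $N\ge3$, $k\ge1$, $0<\phi<\pi/N$ and $h=k\phi<\pi/2$. There exist $r>1$ and $\Gamma$ such that the following hold for all $M\in\mathcal M_N$ and all $\sigma\neq0$ with $|\arg\sigma|\le\pi/2+1/r$.*

*(i) $\|\Lambda(M/\sigma)\|\le\Gamma\|M\|/|\sigma|$.*

*(ii) $\|(I+\Theta\Lambda(M/\sigma))^{-1}\|\le\Gamma$ for every $\Theta=\operatorname{diag}(e^{j\vartheta_i})$ with $|\vartheta_i|\le h$, provided that (6) holds or $\Theta$ is a multiple of $I$.*

*Proof.* Take $r$ so large that $\phi+1/r<\pi/N$. Then (i) follows from (5) and (11). Also,
$$
g\big(M/(r^q\sigma)\big)=e^{j\phi}I+(e^{-j\phi}-e^{j\phi})\,\mu(\mu I+M/r^q)^{-1},\qquad \mu=\sigma e^{j\phi}. \tag{14}
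$$
So $G=G(M/\sigma)$ is bounded, uniformly for large $r$.

**Step 1: a reformulation.** By (4),
$$
I+\Theta\Lambda=\big[(e^{jh}I-\Theta)+(e^{jh}\Theta-I)G\big](e^{jh}I-G)^{-1}.
$$
The $i$th entries of the two diagonal matrices in the bracket are
$$
2je^{j(h+\vartheta_i)/2}\sin\frac{h-\vartheta_i}2\qquad\text{and}\qquad 2je^{j(h+\vartheta_i)/2}\sin\frac{h+\vartheta_i}2 .
$$
The two sines are nonnegative, and their sum is at least $\sin h$. Thus the bracket equals $E(I-T+TG)$, where $E$ and $T$ are diagonal, $\|E^{-1}\|\le1/(2\sin h)$, and $0\le T\le I$.

It suffices to find a large $r$ for which
$$
\|(I-T+TG)x\|\ge\|x\|/r
$$
for all $M,\sigma,x$ and all such $T$. When (6) fails, only multiples of $I$ are considered for $T$.

Suppose this fails for every large integer $r$, with data $M_r,\sigma_r,T_r,x_r$. By scaling, assume $|\sigma_r|=\|x_r\|=1$. Pass to a subsequence on which the size is constant, $\sigma_r,T_r,x_r$ converge, and Lemma 2 applies to each sequence $M_r/r^q$, $1\le q\le k$. In the limit,
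$$
(I-T+TG_\infty)x=0,\qquad\|x\|=1,\qquad|\arg\sigma|\le\pi/2. \tag{15}
$$

**Step 2: the time scales share $N-1$ dimensions.** Let $R_q$ and $\tilde M_q$ be the limits on scale $q$. Let $X_q$ be the range of $R_q$, and regard $\tilde M_q$ as an operator on $X_q$, with kernel $Z_q$.

For $\mathcal R(\alpha)=\alpha(\alpha I+M_r)^{-1}$, the resolvent identity reads
$$
\mathcal R(\beta)\mathcal R(\alpha)=\frac{\beta\mathcal R(\alpha)-\alpha\mathcal R(\beta)}{\beta-\alpha}.
$$
Take $\alpha=r^q$ and $\beta=r^{q'}$ with $q<q'$. In the limit, $R_{q'}(1)R_q(1)=R_q(1)$. Hence
$$
Z_1\subset X_1\subset Z_2\subset X_2\subset\dots\subset Z_k\subset X_k .
$$

The spaces $V_q=X_q\ominus Z_q$ are mutually orthogonal and have dimensions $d_q=\operatorname{rank}\tilde M_q$. By Lemma 1, $V_q$ is invariant under $\tilde M_q$. If the matrices $M_r$ have size $N$, they are singular, and their unit null vectors accumulate in $Z_1$. So in all cases
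$$
\sum_qd_q\le N-1. \tag{16}
$$

By (14), the limit of the $q$th factor of $G$ equals $e^{-j\phi}I$ on $Z_q$ and $e^{j\phi}I$ on $X_q^\perp$. Thus $G_\infty$ is an orthogonal direct sum of two kinds of blocks:

- scalar blocks $e^{j(2q-k)\phi}I$, for $0\le q\le k$;
- the blocks $e^{j(2q-k-1)\phi}g(\tilde M_q/\sigma)$ on $V_q$, for $1\le q\le k$.

**Step 3: the phase of one block.** Let $d_q\ge1$. Put $W=\tilde M_q/\sigma$ and $\phi'=\pi/(d_q+1)$, so that $\phi<\phi'\le\pi/2$. By Lemma 1,
$$
\operatorname{Re}u^*Wu\ge-\cos\phi'\,\|u\|\|Wu\| .
$$
Write a nonzero $\xi\in V_q$ as $\xi=(I+e^{-j\phi}W)u$. Then
$$
\xi^*g(W)\xi=e^{-j\phi}\|u\|^2+e^{j\phi}\|Wu\|^2+2\operatorname{Re}u^*Wu .
$$
Put $\rho=\|u\|^2+\|Wu\|^2$ and $\rho\sin t=2\|u\|\|Wu\|$. The imaginary part above has modulus $\rho\sin\phi\,|\cos t|$. The real part is at least $\rho(\cos\phi-\cos\phi'\sin t)$, which is positive. By the Cauchy–Schwarz inequality,
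$$
\cos\phi-\cos\phi'\sin t\ \ge\ \sqrt{\sin^2\phi'-\sin^2\phi}\;|\cos t| .
$$
Therefore $\xi^*g(W)\xi\ne0$, and its argument is at most $\phi+e(d_q)$ in modulus, where
$$
e(d)=\arcsin\frac{\sin\phi}{\sin(\pi/(d+1))}-\phi,\qquad 1\le d\le N-1 .
$$

So the quadratic form of $G_\infty$ on $V_q$ takes, at nonzero vectors, nonzero values with arguments in $[-h-e(d_q),\,h+e(d_q)]$. On the scalar blocks, the arguments lie in $[-h,h]$.

**Step 4: contradiction.** Suppose first that $T$ is a multiple of $I$. Then (15) gives an eigenvalue of $G_\infty$ in $(-\infty,0]$. This contradicts Step 3, because $h+e(d_q)<\pi$.

Now suppose that (6) holds. The function $x\mapsto1/\sin(\pi/x)$ is increasing for $x\ge2$. It is also convex there, because the Laurent series of the cosecant has positive coefficients. Hence $e$ is increasing and convex, with $e(1)=0$. By (16), any two different nontrivial blocks satisfy
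$$
e(d_q)+e(d_{q'})\le e(d_q+d_{q'}-1)\le e(N-1).
$$

Decompose $x^*G_\infty x$ into the contributions of the blocks on which $x$ has a nonzero component. These contributions are nonzero. Their arguments, together with the argument $0$, differ pairwise by at most $2h+e(N-1)$. This quantity is the left side of (6), so it is less than $\pi$. The contributions and the positive real axis therefore lie in one open half-plane, and $x^*G_\infty x\notin(-\infty,0]$.

On the other hand, (15) reads $(1-T_{ii})x_i+T_{ii}(G_\infty x)_i=0$ for each $i$. So every product $\bar x_i(G_\infty x)_i$ is real and nonpositive. Summing gives $x^*G_\infty x\le0$, a contradiction. ∎
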